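# Transformers as Amplifiers: A Sharp Threshold for Generalization in In-context Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In-context learning (ICL) lets a transformer predict from examples placed in its prompt. Li, Ildiz, Papailiopoulos and Oymak showed that training on $T$ tasks with $n$ examples each gives excess risk of order $K/\sqrt{nT}$, up to logarithmic and complexity factors, where $K$ measures the influence of one example. For a normalized transformer of depth $D$ and attention norm $\Gamma$, they proved $K\lesssim((1+\Gamma)e^\Gamma)^D$. We determine how far these results can be improved. The optimal $K$ contains the factor $e^\Gamma$ only once, and it saturates at $\exp(\Theta(e^{2\Gamma}))$ as the depth grows. A statistical lower bound shows that no method of selecting a model avoids a constant of this size. Together these results locate a threshold at $\Gamma=\frac12\log\log n+O(1)$. Below it, transformers of every depth gain polynomially from longer training sequences. Above it, choosing between two transformers of depth $O(\log n)$ can cost $\Omega(1/\sqrt T)$. Finally, we show that under a causal mask standard training suffers a factor exponential in $\Gamma D$, which is avoided by averaging the loss over orderings of the examples.

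## 1 Introduction

A transformer trained for ICL sees each task as one sequence and predicts every label from the examples before it. A sequence of length $n$ therefore contributes $n$ terms to the training loss. These terms are dependent, since an early example affects all later predictions. Whether they are worth $n$ observations or only one depends on how strongly the network can amplify a single example.

Li et al. [1] made this precise through algorithmic stability [2]. If replacing one of $m$ examples changes the loss by at most $K/m$, their multitask learning (MTL) bound scales as $(1+K\log n)/\sqrt{nT}$. They verified the condition for normalized transformers with $K=2((1+\Gamma)e^\Gamma)^D$. As evidence of tightness, they exhibited one attention layer that is unstable when $\Gamma\approx\log m$.

This leaves the role of depth open. For fixed $\Gamma>0$ their bound is vacuous at depth of order $\log n$, and their example has only one layer. We show that neither describes the worst deep network. Our contributions are:

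- **Stability saturates with depth (Sec 3.1).** The optimal constant is $e^\Gamma\,\Theta(\Gamma)^{D-1}$ until the depth is exponential in $\Gamma$. It then levels off at $\exp(\Theta(e^{2\Gamma}))$. The reason is that attention can amplify a perturbation only by reducing the largest token norm, and later layers cannot restore it.

- **A threshold for generalization (Sec 3.2).** With unrestricted depth, the worst-case minimax excess risk of choosing between two transformers has order $T^{-1/2}\min\{1,\exp(\Theta(e^{2\Gamma}))/\sqrt n\}$. The benefit of long sequences therefore disappears at $\Gamma=\frac12\log\log n+O(1)$, exponentially earlier than the one-layer example suggests.

- **Causal attention and shuffling (Sec 4).** With a causal mask and fixed depth, the risk of empirical risk minimization can carry a factor $e^{(D-1-o(1))\Gamma/2}$. Shuffling the context during training reduces the factor to at most $e^{(1+o(1))\Gamma}$ and leaves the population objective unchanged.

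Section 2 fixes the model, and Sections 3 and 4 state the results. Complete proofs are in the appendix.

### 1.1 Related work

The closest work is [1], whose architecture and risk we adopt. Earlier, Hahn [3] proved that one of $N$ tokens has influence $O(1/N)$ on a soft-attention network, with a constant exponential in depth. For causal networks, Xiang [4] proves a bound of order $(\log N)^{D-1}/N$ and shows that uniform attention attains this order. These bounds pay the exponential of the logit range at every layer. Chen et al. [5] identify a critical attention scale of order $\log N$ for the contraction of tokens by one layer.

Castin et al. [6] study the Lipschitz constant of one attention layer. Measuring perturbations by the largest token norm avoids exponential factors, and we take this idea from Edelman et al. [7] (see also Emadi [8]). Depth-independent Lipschitz bounds have been obtained by making every block nonexpansive [9, 10]. Furuya et al. [11] do this for the query, with a constant for the context that still depends on depth. The layers considered here may be expansive. Our upper bound is related in spirit to rank collapse [12], but position-dependent MLPs can keep the tokens far apart, and the proof does not use collapse.

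Sensitivity to the order of examples is well documented [13], and Ding et al. [14] show a disadvantage of causal masks for in-context linear regression. Averaging over permutations is classical [15]. Section 4 quantifies what it gains in pretraining. Our constructions also use standard invariant-cone and linearization arguments [16].

## 2 Problem Setup

*Notation.* We write $\|\cdot\|$ for the Euclidean and spectral norms, and $c,C>0$ for absolute constants. Throughout, $\gamma=\Gamma/2$.

**Transformer model.** We use the model of [1, Theorem B.4]. A layer maps tokens $x_1,\dots,x_N$ in the unit ball of $\mathbb R^d$ to
$$x_i^+=\phi(M_iV^\top a_i),\qquad a_i=\sum_{j}p_{ij}x_j,\qquad p_{ij}=\frac{\exp(x_i^\top Wx_j)}{\sum_{j'}\exp(x_i^\top Wx_{j'})}.$$
Here $\|W\|\le\gamma$, $\|V\|\le1$ and $\|M_i\|\le1$. The activation $\phi$ is 1-Lipschitz with $\phi(0)=0$. The weights may depend on the layer, and the MLP weight $M_i$ may also depend on the position $i$. They do not depend on $N$.

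The output $\mathrm{TF}(X)$ is the last token of the last layer. Let $\mathcal T(\Gamma,D)$ contain all such networks of any width with at most $D$ layers. Attention is unmasked until Section 4.

Let $\Delta_N(\Gamma,D)$ be the supremum of $\|\mathrm{TF}(X)-\mathrm{TF}(X')\|$ over $\mathrm{TF}\in\mathcal T(\Gamma,D)$ and over $N$-token inputs that differ at one position $k<N$. The **optimal stability constant** is
$$K(\Gamma,D)=\sup_N\,N\Delta_N(\Gamma,D).$$
A prompt with $m$ examples and a query has $2m+1$ tokens. Replacing one example therefore moves the prediction by at most $K(\Gamma,D)/m$.

**In-context learning setting.** Each task $t\le T$ independently supplies $n$ i.i.d. pairs $(x_{tm},y_{tm})\sim\mathcal D_t$, with inputs and labels in the unit ball. Write $S_t^{(m)}$ for its first $m$ pairs. The loss $\ell$ takes values in $[0,1]$ and is 1-Lipschitz in the prediction. The empirical and population risks are
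$$\widehat{\mathcal L}(\mathrm{TF})=\frac1{nT}\sum_{t=1}^T\sum_{m=1}^n\ell\big(y_{tm},\mathrm{TF}(S_t^{(m-1)},x_{tm})\big),\qquad \mathcal L=\mathbb E\widehat{\mathcal L}.$$
Empirical risk minimization (ERM) minimizes $\widehat{\mathcal L}$ over a class $\mathcal A$, breaking ties by a fixed rule. The excess risk of a selected model is $R_{\rm MTL}=\mathcal L(\widehat{\mathrm{TF}})-\min_{\mathcal A}\mathcal L$.

To separate stability from model complexity, we consider classes with two elements:
$$\mathfrak R(n,T,\Gamma,D)=\sup_{\ell}\ \sup_{\substack{\mathcal A\subset\mathcal T(\Gamma,D)\\|\mathcal A|=2}}\ \inf_{\widehat{\mathrm{TF}}}\ \sup_{\mathcal D_1,\dots,\mathcal D_T}\mathbb E R_{\rm MTL}.$$
The infimum is over all rules, possibly randomized, that select a member of $\mathcal A$ from the training data.

## 3 The Limits of Generalization in In-context Learning

### 3.1 Algorithmic Stability

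**Theorem 1.** *(a) For all $\Gamma>0$ and $D\ge1$,*
$$K(\Gamma,D)\le 2e^\Gamma\min\left\{\frac{(1+\Gamma)^D-1}{\Gamma},\ (1+\Gamma)\exp\big(e^{2\Gamma}-1\big)\right\}.$$
*(b) If $4\le\lambda\le\Gamma/4$ and $D\le e^{2\Gamma-4\lambda-8}/(8\lambda)$, then $K(\Gamma,D)\ge\frac12e^\Gamma(\lambda/2)^{D-1}$.*

Taking $\lambda=\Gamma/50$ and $\lambda=4$ gives, for all sufficiently large $\Gamma$,
$$\log K(\Gamma,D)=\begin{cases}\Gamma+(D-1)\log\Gamma+O(D),& D\le e^{1.9\Gamma},\\[2pt] \Theta(e^{2\Gamma}),& D\ge e^{2\Gamma}.\end{cases}$$
Any constant below $2$ can replace $1.9$. Between the two ranges, the theorem determines $\log K$ within a factor $O(\log\Gamma)$.

For comparison, the bound of [1] is about $10^{65}$ when $\Gamma=10$ and $D=12$, while part (a) gives about $10^{16}$. When $\Gamma=1$, part (a) gives $K<6500$ at every depth.

**Proof sketch.** Averaging tokens with variance $\sigma^2$ loses $\sigma^2$ of squared norm. We show that these variances also control the amplification of the layer. Variances in different attention rows differ by a factor of at most $e^{2\Gamma}$, so amplification in one row costs norm in every row. If the largest norm falls from $R$ to $R_+$, the amplification is at most $1+e^{2\Gamma R^2}-e^{2\Gamma R_+^2}$. These increments telescope.

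For the lower bound, we place a fraction of roughly $e^{-\Gamma}$ of the tokens opposite the rest. This rare group sits at an unstable fixed point and regains its norm from the majority at each layer. The majority gives it only about $e^{-2\Gamma}$ of its attention, so the process can run for about $e^{2\Gamma}$ layers. ∎

### 3.2 Generalization Bounds

A large stability constant does not by itself imply a large risk. The bad prompts might be unlikely, or another training method might avoid the problem. The next theorem rules out both possibilities in the worst case.

**Theorem 2.** *(a) For every finite $\mathcal A\subset\mathcal T(\Gamma,D)$, ERM satisfies*
$$\mathbb ER_{\rm MTL}\le\min\left\{1,\frac{1+\sqrt2\,K(\Gamma,D)}{\sqrt n}\right\}\sqrt{\frac{2\log(2|\mathcal A|)}{T}}.$$
*(b) If $n$, $\Gamma$ and $D$ exceed absolute constants, then for every $T\ge1$,*
$$\mathfrak R(n,T,\Gamma,D)\ge\frac c{\sqrt T}\min\left\{1,\frac{\exp\big(c\min\{D,e^{2\Gamma}\}\big)}{\sqrt n}\right\}.$$

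Part (a) follows the concentration argument of [1], with a tighter summation that removes its factor $\log n$. Part (b) shows that the risk can grow exponentially with depth up to $D\approx e^{2\Gamma}$. For $D\ge e^{2\Gamma}$, the two parts give
$$\mathfrak R\asymp\frac1{\sqrt T}\min\left\{1,\frac{\exp(\Theta(e^{2\Gamma}))}{\sqrt n}\right\}.$$
The lower bound uses width one and identical tasks, so it involves no distribution shift.

**Theorem 3 (Threshold).** *Let $\Gamma_n=\frac12\log\log n$.*

*(a) Fix $a>0$. If $\Gamma\le\Gamma_n-a$, then uniformly in $D$ and $T$,*
$$\Delta_n(\Gamma,D)\le n^{-1+e^{-2a}+o(1)},\qquad \mathfrak R(n,T,\Gamma,D)\le\frac{n^{e^{-2a}+o(1)}}{\sqrt{nT}}.$$

*(b) If $n$ is sufficiently large, $\Gamma\ge\Gamma_n+C$ and $D\ge C\log n$, then for every $T$,*
$$\Delta_n(\Gamma,D)\ge c,\qquad\mathfrak R(n,T,\Gamma,D)\ge c/\sqrt T.$$

At the threshold, every attention weight on $n$ tokens is $O(\sqrt{\log n}/n)$. Thus one token can move the prediction by a constant even though attention is diffuse in every layer.

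**Other architectures.** The upper bounds also hold for convex combinations of several heads and a skip connection. If all activations are ReLU, the threshold moves to $\log\log n+O(1)$. Appendix E proves both statements.

## 4 Extension to Causal Attention

The experiments of [1] use GPT-2, in which token $i$ attends only to positions $j\le i$. Let $\mathcal T_{\rm c}(\Gamma,D)$ be our class with this mask. For $D\ge2$ it has no finite stability constant, since two uniform layers give the first token weight $N^{-1}\sum_{i\le N}1/i$.

For a context $S$ of $m$ examples, define the shuffled loss
$$\bar\ell(\mathrm{TF};S,x,y)=\frac1{m!}\sum_{\pi}\ell\big(y,\mathrm{TF}(\pi S,x)\big),$$
where $\pi$ ranges over the orderings of $S$. *Shuffled ERM* uses $\bar\ell$ in each term of $\widehat{\mathcal L}$. Because the examples are i.i.d., the population risk is unchanged, and no shuffling is needed at test time.

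**Theorem 4.** *(a) Let $\bar K=16D^2e^\Gamma(1+\Gamma)^D$. For networks in $\mathcal T_{\rm c}(\Gamma,D)$, replacing one of $m$ examples changes $\bar\ell$ by at most $\bar K/m$. On every finite class, shuffled ERM satisfies Theorem 2(a) with $\bar K$ in place of $K(\Gamma,D)$.*

*(b) Fix $D\ge2$ and $0<\varepsilon<1/8$. For all sufficiently large $\Gamma$, all $n\ge e^{\Gamma D}$ and all $T$, there are a two-element class in $\mathcal T_{\rm c}(\Gamma,D)$, a loss and tasks on which ordinary ERM has*
$$\mathbb ER_{\rm MTL}\ge\frac{c\sqrt\varepsilon\;e^{(1-\varepsilon)(D-1)\Gamma/2}}{\sqrt{nT}}.$$

For fixed $D\ge4$, ordinary ERM can therefore be worse than shuffled ERM by a factor $e^{(D-3-o(1))\Gamma/2}$. In the construction, each layer relays information to positions about $e^\Gamma$ times later. The comparison of the two training losses then depends only on a short prefix of each sequence.

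## 5 Conclusions

For the unmasked architecture of [1], the exponential dependence on depth can be removed, at an unavoidable price that is doubly exponential in the attention norm. This places the limit of generalization from long sequences at $\Gamma=\frac12\log\log n+O(1)$. These are worst-case results, and we have not optimized their constants.

Several questions are not settled here. (1) What is the additive constant in the threshold? (2) Our lower bounds use position-dependent MLPs, and the depth-free upper bound excludes layer normalization and additive skip connections. Where does the statistical threshold lie for other choices? (3) What are the exact coefficients of $\Gamma$ in the exponents of Theorem 4?

## Organization of the Appendix

- Appendix A proves Theorem 1(a).
- Appendix B proves Theorem 1(b) and constructs the amplifier used in the statistical lower bound.
- Appendix C proves Theorems 2 and 3.
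- Appendix D proves Theorem 4.
- Appendix E treats other architectures.

## A Upper Bounds on Stability

Fix a layer and put $R=\max_j\|x_j\|\le1$. Let $\mathbb E_i$ average over $j$ with weights $p_{ij}$. Let $\Sigma_i$ be the covariance of $x_j$ under these weights, and set $\sigma_i^2=\operatorname{tr}\Sigma_i\le R^2$. The derivative of attention in the direction $(u_j)$ is
$$\dot a_i=\mathbb E_iu_j+\Sigma_iW^\top u_i+\mathbb E_i\big[(x_j-a_i)\,x_i^\top Wu_j\big].\tag{1}$$
Each of the last two terms has norm at most $\gamma R^2\max_j\|u_j\|$, so
$$\|\dot a_i\|\le(1+\Gamma R^2)\max_j\|u_j\|.\tag{2}$$
Put $N_i=N$ without a mask and $N_i=i$ with one. The logits lie in $[-\gamma,\gamma]$, so $p_{ij}\le e^\Gamma/N_i$. Using $\|x_j-a_i\|\le2$ in (1) gives
$$\|\dot a_i\|\le\gamma\sigma_i^2\|u_i\|+\frac{(1+\Gamma)e^\Gamma}{N_i}\sum_{j\le N_i}\|u_j\|.\tag{3}$$
Equations (1)–(3) hold with or without a mask. The next lemma requires unmasked attention.

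**Lemma A.1.** *Let $s=\Gamma R^2$, $v=\min_i\sigma_i^2$ and $\mu=\min\{s,\ 1.6\,\Gamma ve^{2s}\}$. Let $R_+=\max_i\|x_i^+\|$. Then:*

*(i) For every $i$, $\|\dot a_i\|\le(1+\mu)\max_j\|u_j\|$ and $\gamma\sigma_i^2\le\mu$.*

*(ii) $\mu\le e^{2\Gamma R^2}-e^{2\Gamma R_+^2}$.*

**Proof.** (i) The bounds with $s$ in place of $\mu$ follow from (2) and $\sigma_i^2\le R^2$. Put $b=\Gamma ve^{2s}$. It remains to prove them with $1.6b$ in place of $\mu$.

Let row $*$ attain the variance $v$, and write $\rho_j=\|x_j-a_*\|\le2R$. The vector $\theta=W^\top(x_i-x_*)$ has norm at most $\Gamma R$, and
$$p_{ij}=p_{*j}\frac{e^{\langle\theta,x_j-a_*\rangle}}{\mathbb E_*e^{\langle\theta,x-a_*\rangle}}\le p_{*j}e^{\Gamma R\rho_j},$$
because the denominator is at least one by Jensen's inequality. Hence
$$\mathbb E_i\rho_j^2\le e^{2s}v,\qquad \mathbb E_i\big[\rho_j^2\mathbf 1_{\rho_j\le R}\big]\le e^sv.$$
In particular, $\gamma\sigma_i^2\le\gamma\mathbb E_i\rho_j^2\le b/2$.

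Normalize $\max_j\|u_j\|=1$ and put $\bar u=\mathbb E_iu_j$. The last term of (1) is a covariance, so it equals $\mathbb E_i[(x_j-a_*)\,x_i^\top W(u_j-\bar u)]$. The indices with $\rho_j>R$ contribute at most
$$2\gamma R\,\mathbb E_i[\rho_j\mathbf 1_{\rho_j>R}]\le2\gamma\,\mathbb E_i\rho_j^2\le b.$$
By Cauchy–Schwarz, the other indices contribute at most $\gamma R\sqrt{e^sv}\sqrt{1-\|\bar u\|^2}$. Adding the first term of (1) to this contribution gives
$$\|\bar u\|+\gamma R\sqrt{e^sv}\sqrt{1-\|\bar u\|^2}\le\sqrt{1+\gamma^2R^2e^sv}\le1+\frac{se^{-s}}8\,b\le1+\frac b{8e}.$$
The middle term of (1) has norm at most $b/2$. The total is at most $1+1.6b$.

(ii) We have $\|x_i^+\|^2\le\|a_i\|^2=\mathbb E_i\|x_j\|^2-\sigma_i^2\le R^2-v$. Therefore
$$e^{2\Gamma R^2}-e^{2\Gamma R_+^2}\ge e^{2s}(1-e^{-2\Gamma v}).$$
If $\Gamma v\le1/5$, the right side is at least $1.6b$. Otherwise it is at least $0.32e^{2s}\ge s$. ∎

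### A.1 Proof of Theorem 1(a)

Let $X$ and $X'$ differ at position $k<N$.

**The bound depending on depth.** Let $\epsilon_l$ be the largest difference between the two runs after layer $l$, over positions $i\ne k$. Thus $\epsilon_0=0$.

At the next layer, first replace only token $k$. For $i\ne k$, the attention output changes from $(1-p)\bar x+px_k$ to $(1-p')\bar x+p'x_k'$, with the same $\bar x$ in the unit ball. The change is at most $2\max\{p,p'\}\le2e^\Gamma/N$. Now move the other tokens and apply (2). This gives
$$\epsilon_{l+1}\le(1+\Gamma)\epsilon_l+2e^\Gamma/N.\tag{4}$$
Summing the geometric series proves the first bound.

**The depth-free bound.** Along the segment from $X$ to $X'$, all hidden tokens are Lipschitz in the segment parameter and hence differentiable almost everywhere. Fix such a point, and put $\chi=(1+\Gamma)e^\Gamma/N$.

Suppose the derivatives entering a layer satisfy $\|u_j\|\le U+B\mathbf 1_{j=k}$. Split $u$ into a part bounded by $U$ at every position and a part bounded by $B$ and supported at $k$. Apply Lemma A.1(i) to the first part and (3) to the second. The outgoing derivatives satisfy a bound of the same form, with
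$$U_+=(1+\mu)U+\chi B,\qquad B_+=\mu B.$$
Thus $U_++\chi B_+=(1+\mu)(U+\chi B)$.

Initially $U=0$ and $B=\|x_k-x_k'\|$. By Lemma A.1(ii), the values of $\mu$ over all layers sum to at most $e^{2\Gamma}-1$. Since $k\ne N$, integrating along the segment gives
$$\|\mathrm{TF}(X)-\mathrm{TF}(X')\|\le\frac{(1+\Gamma)e^\Gamma}N\exp(e^{2\Gamma}-1)\,\|x_k-x_k'\|.\tag{5}$$
Finally, $\|x_k-x_k'\|\le2$. ∎

## B Construction of the Amplifier

Throughout this appendix $d=1$, $V=1$ and $\phi$ is the identity. Each MLP multiplies its token by a number in $[-1,1]$.

### B.1 An unstable fixed point

Let $\gamma\ge8$, $0<\lambda\le\gamma/2$ and $\beta\in[\gamma-2,\gamma-1]$. Define
$$z=1-\frac\lambda\gamma,\qquad\omega=\frac{1-z}{2z},\qquad\eta=\omega e^{-\beta z(1+z)},\qquad\psi(o)=\frac o{1+o}.$$
Divide the positions into a *bulk* group and a *rare* group, and write the ratio of rare to bulk positions as $\eta e^\zeta$. The sequence is in *state $(h,g)$ at scale $R$* if all bulk tokens equal $Rh$ and all rare tokens equal $-Rg$.

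Apply attention with $W=\beta/R^2$. Bulk and rare queries give the rare group the total weights
$$\pi_b=\psi\big(\eta e^{\zeta-\beta h(h+g)}\big),\qquad\pi_r=\psi\big(\eta e^{\zeta+\beta g(h+g)}\big).$$
At $(h,g,\zeta)=(1,z,0)$ these equal $\pi_b^0=\psi(\omega e^{-\beta(1+z)^2})$ and $\pi_r^0=(1-z)/(1+z)$.

Put $\kappa=1-(1+z)\pi_b^0$, and use MLP weight $1$ on the bulk and $-\kappa$ on the rare group. We call this an *amplifying layer*. Its output is in state
$$F_\zeta(h,g)=\Big(\kappa^{-1}\big[h-(h+g)\pi_b\big],\ \ h-(h+g)\pi_r\Big)$$
at scale $\kappa R$. By construction, $F_0(1,z)=(1,z)$.

**The norm constraint.** Suppose the initial scale satisfies $1-1/(4\gamma)\le R_0\le1$, and
$$L\le L_{\max}(\lambda):=e^{2\Gamma-4\lambda-8}/(8\lambda).$$
Since $\omega\le\lambda/\gamma$ and $\beta(1+z)^2\ge2\Gamma-4\lambda-8$,
$$\kappa^{2L}\ge1-4L\omega e^{-\beta(1+z)^2}\ge1-1/(2\gamma).$$
Every scale $R=R_0\kappa^l$ with $l\le L$ therefore satisfies $R^2\ge1-1/\gamma$, and so $\beta/R^2\le\gamma$. Hence $L$ amplifying layers are admissible.

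**The Jacobian.** Put $G_b=\beta(1+z)\pi_b^0(1-\pi_b^0)$ and
$$G=\beta(1+z)\pi_r^0(1-\pi_r^0)=\lambda\cdot\frac\beta\gamma\cdot\frac{2z}{1+z}.$$
The Jacobian of $F_0$ at $(1,z)$ is
$$J=\begin{pmatrix}\kappa^{-1}[1-\pi_b^0+(2+z)G_b]&\kappa^{-1}[G_b-\pi_b^0]\\ 1-\pi_r^0-zG&-\pi_r^0-(1+2z)G\end{pmatrix}.\tag{6}$$

### B.2 Proof of Theorem 1(b)

Take $\beta=\gamma-1$ and $R_0=1$. Since $\gamma\ge8$ and $z\ge1/2$, we have $G\ge\lambda/2\ge2$, and hence $|J_{21}|\le zG$. Also $\pi_b^0,G_b\le\beta e^{-9\beta/4}<10^{-5}$, so $|J_{11}|+|J_{12}|\le2$.

If a vector $v$ satisfies $z|v_1|\le|v_2|$, then
$$|(Jv)_2|\ge(1+2z)G|v_2|-G|v_2|\ge G|v_2|\ge2|v_2|\ge z|(Jv)_1|.$$
This cone is therefore invariant under $J$. It contains $(1,z)$, so $|(J^l(1,z)^\top)_2|\ge zG^l$.

Let $X$ consist of $N$ ones, and obtain $X'$ by changing its first token to $-1$. Make the first position bulk and the last position rare, with $\zeta\to0$ as $N\to\infty$. The first layer uses $W=-\gamma$, with MLP weights $1$ on the bulk and $-z$ on the rare group. It is followed by $D-1$ amplifying layers.

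On $X$, the first layer produces state $(1,z)$. On $X'$, its attention output at each $i\ne1$ is $1-\epsilon_N$, where
$$\epsilon_N=\frac{2e^\Gamma}{e^\Gamma+N-1}.$$
Its output at position $1$ is $1-O(1/N)$, with $\Gamma$ and $D$ held fixed. Replacing that hidden token by $1-\epsilon_N$ changes the final output by $O(N^{-2})$, by (5). After this replacement the state is $(1-\epsilon_N)(1,z)$.

Since $F$ is smooth in $(h,g,\zeta)$,
$$\lim_{N\to\infty}N|\mathrm{TF}(X)-\mathrm{TF}(X')|=2e^\Gamma\kappa^{D-1}\big|(J^{D-1}(1,z)^\top)_2\big|\ge\tfrac12e^\Gamma(\lambda/2)^{D-1}.\qquad∎$$

### B.3 Amplification to constant size

The statistical lower bound needs an output of constant size at many prompt lengths simultaneously. We therefore control the nonlinear terms and the error $\zeta$.

Take $\lambda=1$, so that $e^{-3\gamma}\le\eta\le e^{-\gamma}$ for large $\gamma$. Split the bulk into two groups $P$ and $Q$. Among the first $N$ positions, write $|Q|/|P|=e^{-\gamma+\zeta'}$.

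**Proposition B.1.** *There are absolute constants $\delta\in(0,1/10]$, $\gamma_0$ and $L_0$ with the following property. For every $\gamma\ge\gamma_0$ and $\beta\in[\gamma-2,\gamma-1]$ there is a number $\Lambda\in[2,4]$ as follows. Let $L\in[L_0,L_{\max}(1)]$ be even, let $R_0\in[1-1/(4\gamma),1]$, and put $A=\gamma\Lambda^L$. For any assignment of positions to the three groups, some network in $\mathcal T(\Gamma,L+3)$ satisfies*
$$|\mathrm{TF}(X)-\tau|\le\delta/10$$
*on every input, of any length $N$, such that*

- *$N\in P$, $|\zeta|\le\delta^2\Lambda^{-L}$ and $|\zeta'|\le\delta^2$;*
- *the mean of the tokens is $R_0(1-\tau/A)$, where $|\tau|\le\delta$.*

**Proof.** All implicit constants are absolute. We choose $\delta$ small. We then choose $L_0$ and $\gamma_0$ so large that $2^{-L}$, and the errors below that vanish as $\gamma\to\infty$, are at most $\delta^2$.

**Step 1: Amplify the mean.** The first layer has $W=0$, with MLP weights $1$ on the bulk and $-z$ on the rare group. It produces state $(1-\tau/A)(1,z)$ at scale $R_0$. Follow it by $L$ amplifying layers, and let $w_l=\gamma((h_l,g_l)-(1,z))$ be the rescaled deviation after $l$ of them. Then $w_0=-\tau\Lambda^{-L}(1,z)$.

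As $\gamma\to\infty$, (6) gives $J\to\operatorname{diag}(1,-3)$, uniformly in $\beta$. Hence $J=S\operatorname{diag}(\Lambda',-\Lambda)S^{-1}$ with $S\to I$, $\Lambda'\to1$ and $\Lambda\to3$. This defines $\Lambda$. Since $L$ is even,
$$\|J^l\|\le2\Lambda^l,\qquad\|J^lw_0\|\le3\delta\Lambda^{l-L},\qquad J^Lw_0=(0,-\tau)+O(\delta^2).$$

On the region $\|w\|,|\zeta|\le1$, the log-odds of $\pi_b$ and $\pi_r$ differ from their values at the origin by polynomials in $(w,\zeta)$ with bounded coefficients. At the origin both odds are at most $1/\gamma$. Thus $\gamma\pi_b$, $\gamma\pi_r$ and their first two derivatives in $(w,\zeta)$ are bounded by absolute constants. Within this region, Taylor's theorem gives
$$\|w_{l+1}-Jw_l\|\le C_1(\|w_l\|^2+|\zeta|).$$
Let $l\le L$ and suppose $\|w_j\|\le4\delta\Lambda^{j-L}$ for all $j<l$. Then
$$\|w_l-J^lw_0\|\le\sum_{j<l}2\Lambda^{l-1-j}C_1\delta^2\big(16\Lambda^{2(j-L)}+\Lambda^{-L}\big)\le18C_1\delta^2\Lambda^{l-L}.$$
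If $18C_1\delta\le1$, this closes the induction. We conclude that
$$w_L=(0,-\tau)+O(\delta^2).\tag{7}$$

**Step 2: Transfer the signal to the bulk.** Put $R=R_0\kappa^L$ and use the admissible weight $W=-\beta z/R^2$. By (7), a bulk query gives the rare group the odds
$$\eta e^{\zeta+\beta zh_L(h_L+g_L)}=\omega e^{-\tau+O(\delta^2)}.$$
Since $\omega=1/(2\gamma z)$, every bulk position receives
$$r=R\Big(1-\frac{1-\tau+O(\delta^2)}\gamma\Big)=Rz\Big(1+\frac{\tau+O(\delta^2)}\gamma\Big).$$
Use MLP weights $1$ on $P$, $-1$ on $Q$ and $0$ on the rare group.

**Step 3: Read the signal.** The last layer uses $W=-\gamma/(2R^2z^2)$, which is admissible. Put $\theta=|W|r^2=\gamma/2+\tau+O(\delta^2)$. A query in $P$ has logits $-\theta$ on $P$, $\theta$ on $Q$ and $0$ on the rare group.

Relative to the total weight of $P$, the group $Q$ has weight $e^{-\gamma+\zeta'+2\theta}=e^{2\tau+O(\delta^2)}$. The rare group has relative weight $O(\eta e^\theta)=O(e^{-\gamma/2})$. Since $r=1-O(1/\gamma)$, the attention output is $-\tanh\tau+O(\delta^2)$.

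A final MLP weight of $-1$ gives $\tau+O(\delta^2)$. For small $\delta$, the error is at most $\delta/10$. ∎

## C Proofs of the Generalization Results

We use two standard facts.

- **Bounded differences [17].** If changing the $i$th of several independent variables changes $f$ by at most $c_i$, then $\mathbb Ee^{\theta(f-\mathbb Ef)}\le\exp(\theta^2\sum_ic_i^2/8)$ for all real $\theta$.
- **Two-point bound [18, Ch. 2].** If two laws have Kullback–Leibler (KL) divergence at most $1/2$, every test between them errs with probability at least $1/4$ under one of them.

### C.1 Proof of Theorem 2(a)

Write $K=K(\Gamma,D)$. Replacing example $j$ of task $t$ changes $\widehat{\mathcal L}$ by at most
$$c_{tj}=\frac1{nT}\Big(1+K\sum_{m=j}^{n-1}\frac1m\Big).$$
We have
$$\sum_{j=1}^n\Big(\sum_{m=j}^{n-1}\frac1m\Big)^2=\sum_{m,m'<n}\frac1{\max\{m,m'\}}\le2n,$$
so $\sum c_{tj}^2\le(1+\sqrt2K)^2/(nT)$. Bounded differences and the maximal inequality for sub-Gaussian variables give
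$$\mathbb ER_{\rm MTL}\le2\,\mathbb E\max_{\mathcal A}|\widehat{\mathcal L}-\mathcal L|\le\sqrt{2\log(2|\mathcal A|)\textstyle\sum c_{tj}^2}.$$
Treating each whole task as one variable replaces the sum of squares by $1/T$. This gives the other term in the minimum. ∎

### C.2 Proof of Theorem 2(b)

We may assume $\Gamma\le\log\log n$. Lowering $\Gamma$ to this value shrinks the class, and for large $n$ it leaves the claimed bound unchanged.

**Step 1: The tasks and the first network.** Under $\mathcal D_p$, the input is $x=1$. The label is $-1$ with probability $p$ and $1$ otherwise. All tasks have the same $p$, and $\ell(y,\hat y)=(1-y\hat y)/2$.

Set $p_0=1/(4\gamma)$, $R_0=1-p_0$ and $\beta=\gamma-1$. For a small absolute constant $c_1\le1$, let $L$ be the largest even integer such that
$$L\le\min\{D-3,L_{\max}(1)\},\qquad A=\gamma\Lambda^L\le c_1\sqrt{\gamma n}.\tag{8}$$
When $n,\Gamma,D$ exceed suitable absolute constants, $L\ge L_0$.

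Choose the rare positions so that exactly $\lfloor N\eta/(1+\eta)\rfloor$ of the first $N$ are rare, for every $N$. Select $Q$ among the remaining positions by the same rule, with $e^{-\gamma}$ in place of $\eta$. For $N\ge n$ and large $n$,
$$|\zeta|,|\zeta'|=O(e^{3\gamma}/n)\le\delta^2/\sqrt n\le\delta^2\Lambda^{-L}.$$

Call $m$ *active* if $n/2<m\le n$ and $2m-1\in P$. The complement of $P$ has density $O(e^{-\gamma})$, so at least $n/4$ indices are active. Let $\mathrm{TF}_1$ be the network of Proposition B.1, with its final MLP set to zero except at positions $2m-1$ with $m$ active. Write $\hat y_m$ for its $m$th prediction.

**Step 2: The mean prediction varies rapidly with $p$.** The $m$th prompt has token mean $r_m=1-2B_m/(2m-1)$, where $B_m\sim\mathrm{Bin}(m-1,p)$. For active $m$,
$$\mathbb E_pr_m=1-p+O(1/n),\qquad\operatorname{Var}_p(r_m)\le2p/n.$$
Put $\tau_m=A(1-r_m/R_0)$ and
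$$p_\pm=p_0\pm\frac{\delta R_0}{2A}\in[p_0/2,\,2p_0].$$
By (8), $\mathbb E_{p_\pm}(\tau_m\mp\delta/2)^2=O(c_1^2)$. For small $c_1$, Markov's inequality gives $|\tau_m\mp\delta/2|\le\delta/10$ with probability at least $1-\delta/20$. Proposition B.1 and $|\hat y_m|\le1$ then imply $\pm\mathbb E_{p_\pm}\hat y_m\ge\delta/5$.

For $p\in[p_-,p_+]$, define
$$f(p)=\frac{\sum_{m=1}^n\mathbb E_p\hat y_m}{\sum_{m=1}^n\mathbb E_pr_m}.$$
The denominator lies in $[(1-p)n,n]$, and at most $\lceil n/2\rceil$ predictions are nonzero. Hence $|f|\le1$ and $f(p_+)-f(p_-)\ge\delta/10$.

**Step 3: Two statistically close tasks.** Divide $[p_-,p_+]$ into $H$ equal intervals, where
$$H=\big\lceil\sqrt{\gamma nT}/A\big\rceil\le2\sqrt{\gamma nT}/A.$$
One of them, $[p_1,p_2]$, satisfies $f(p_2)-f(p_1)\ge\delta/(10H)$. The KL divergence between the training data under its endpoints is at most
$$nT\frac{(p_2-p_1)^2}{p_2(1-p_2)}\le\frac{16\gamma nT\delta^2}{A^2H^2}\le\frac12.$$

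Let $\vartheta=(f(p_1)+f(p_2))/2\in[-1,1]$. Let $\mathrm{TF}_2$ have one layer with $W=0$ and MLP weight $\vartheta$, so that it predicts $\vartheta r_m$. Each label is independent of its prompt, and therefore
$$\mathcal L(\mathrm{TF}_2)-\mathcal L(\mathrm{TF}_1)=\frac{1-2p}{2n}\Big(\sum_{m=1}^n\mathbb E_pr_m\Big)\big(f(p)-\vartheta\big).$$
This difference has opposite signs at $p_1$ and $p_2$, and magnitude at least $\delta/(80H)$ at both. The two-point bound gives
$$\mathfrak R\ge\frac\delta{320H}\ge\frac{cA}{\sqrt{\gamma nT}}.$$

By the maximality of $L$ in (8), one of two cases holds. If $A\ge c_1\sqrt{\gamma n}/16$, then $\mathfrak R\ge c/\sqrt T$. Otherwise $L\ge c\min\{D,e^{2\Gamma}\}$, and $A/\sqrt\gamma\ge2^L$ gives the claim. ∎

### C.3 Proof of Theorem 3

In part (a), Theorem 1(a) gives $K\le n^{e^{-2a}+o(1)}$ at every depth. The two claims follow from the definition of $K$ and from Theorem 2(a). The risk bound in part (b) follows from Theorem 2(b).

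For the bound on $\Delta_n$, we may take $\Gamma=\Gamma_n+C$. As $\beta$ ranges over $[\gamma-2,\gamma-1]$, the number $n\eta/(1+\eta)$ covers an interval whose length tends to infinity. Choose $\beta$ to make it an integer, so that $\zeta=0$ can be arranged. Choose $Q$ by rounding, which gives $\zeta'=o(1)$, and put the last position in $P$.

Let $L$ be the least even integer with $\Lambda^L\ge n$. For large $C$ and $n$, we have $L_0\le L\le\log_2n+2\le L_{\max}(1)$. Take $R_0=1$. Compare the all-ones input with the input whose first token is changed to $1-n\delta/A\in[0,1]$. These have $\tau=0$ and $\tau=\delta$. By Proposition B.1, their outputs differ by at least $4\delta/5$. ∎

## D Proof of Theorem 4

### D.1 Shuffled ERM

Let $I_k$ be the largest output change caused by replacing token $k<N$. We bound it in two ways.

First, $p_{ik}\le e^\Gamma/k$ for every $i$. Thus (4) holds with $k$ in place of $N$, and
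$$I_k\le K_0/k,\qquad K_0=2De^\Gamma(1+\Gamma)^{D-1}.$$

Second, consider derivatives along the segment between the two inputs. They vanish before position $k$. Suppose that $\|u_k\|\le B$ and that $\|u_i\|\le B/\sqrt{ik}$ for $i>k$. This holds at the input with $B=2$. For $i>k$,
$$\frac1i\sum_{j\le i}\|u_j\|\le\frac Bi\Big(1+\frac{2\sqrt i}{\sqrt k}\Big)\le\frac{3B}{\sqrt{ik}}.$$
By (3), both hypotheses persist through a layer if $B$ is multiplied by $4(1+\Gamma)e^\Gamma$. Hence
$$I_k\le K_1/\sqrt{kN},\qquad K_1=2\big(4(1+\Gamma)e^\Gamma\big)^D.$$

Use the second bound for $k\le N/K_1^2$ and the first for larger $k$. Since $\log K_1\le3D(1+\Gamma)$,
$$\sum_{k<N}I_k\le2+K_0(1+2\log K_1)\le\bar K.$$
Under a random ordering, a given example occupies tokens $2j-1$ and $2j$, with $j$ uniform on $\{1,\dots,m\}$. Replacing it therefore changes $\bar\ell$ by at most $m^{-1}\sum_{k\le2m}I_k\le\bar K/m$. The argument of Appendix C.1 now applies. ∎

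### D.2 Ordinary ERM

Here $o(1)$ refers to $\Gamma\to\infty$ with $D$ and $\varepsilon$ fixed, uniformly in $n$, $T$ and the position.

Put $r=\sqrt{1-\varepsilon/2}$ and $\nu=\sqrt{\varepsilon/2}$. Every input is $(r,0)$. Every label is $(r,\nu\xi)$, where $\xi\in\{-1,1\}$ has the same mean $\mu$ in all tasks. Use the loss $\ell(y,\hat y)=(1-\langle y,\hat y\rangle)/2$. Call the first coordinate of a token its *key* and the second its *signal*.

Set $q=e^{(1-\varepsilon)\Gamma}$ and $k_l=2nq^{l-D}$. Let $B_l$ be the set of positions in $(k_l/2,k_l]$. The first layer has $W=0$, and all later layers have $W=\operatorname{diag}(-\gamma,0)$. In each layer $l<D$, a diagonal MLP acts as follows:

- On $B_l$, it keeps the signal and chooses the sign of the key to make it nonpositive.
- Elsewhere, it erases the signal and chooses the sign of the key to make it nonnegative.

Keys and attention weights do not depend on the data, so these signs are fixed network weights.

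We claim that after attention in layer $l$, keys have modulus $r-o(1)$ on $B_l$ and at all positions beyond $k_le^{\Gamma/4}$. This holds for $l=1$, where all keys equal $r$.

Assume the claim for some $l<D$, and consider a query $i>k_{l+1}/2$ in the next layer. Its key is $r-o(1)$. After division by $k_l$, its total unnormalized attention weights are as follows.

| Positions | Total weight divided by $k_l$ |
|---|---|
| $B_l$ | $e^{(r^2/2+o(1))\Gamma}$ |
| Other positions up to $k_le^{\Gamma/4}$ | at most $e^{\Gamma/4}$ |
| Later positions up to $i$ | $(i/k_l)\,e^{-(r^2/2+o(1))\Gamma}$ |

Note that $q=e^{(r^2-\varepsilon/2)\Gamma}$. The first group therefore receives attention $1-o(1)$ when $i\in B_{l+1}$. The third group receives attention $1-o(1)$ when $i>k_{l+1}e^{\Gamma/4}$. This proves the claim for $l+1$.

Put $k=\lfloor k_1/2\rfloor$. After the first layer, each signal on $B_1$ is a nonnegative combination of $\xi_1,\dots,\xi_k$ with total weight $\nu(1/2-o(1))$. Signals outside $B_l$ are erased, and $B_{l+1}$ gives attention $1-o(1)$ to $B_l$. The same description therefore holds on $B_D=(n,2n]$ after attention in layer $D$.

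Define $\mathrm{TF}_\pm$ by letting the last MLP be $(a_1,a_2)\mapsto(\pm a_2,0)$ on $B_D$ and zero elsewhere. Then
$$\widehat{\mathcal L}(\mathrm{TF}_\pm)=\frac12\mp\frac1T\sum_{t=1}^T\sum_{j=1}^kb_j\xi_{tj},$$
where the $b_j\ge0$ are deterministic and $\sum_jb_j=r\nu(1/8-o(1))$. The population risks differ by $2|\mu|\sum_jb_j$, and the sign of $\mu$ determines the better model.

The choice of ERM depends on only $kT$ signs. For $\mu=\pm1/(4\sqrt{kT})$, the two laws of these signs have KL divergence at most $1/2$. Under one of them ERM errs with probability at least $1/4$, so
$$\mathbb ER_{\rm MTL}\ge\frac{c\nu}{\sqrt{kT}}\ge\frac{c\nu\,q^{(D-1)/2}}{\sqrt{nT}}.\qquad∎$$

## E Other Architectures

**Several heads and convex skip connections.** Consider layers
$$x_i^+=\phi\Big(M_i\Big(\alpha_0x_i+\sum_{h\ge1}\alpha_hV_h^\top a_i^{(h)}\Big)\Big),\qquad\alpha_h\ge0,\quad\sum_{h\ge0}\alpha_h=1,$$
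where each head is unmasked and obeys the norm constraints. Let $v_h$ and $\mu_h$ be the quantities of Lemma A.1 for head $h$, and put $v=\sum_{h\ge1}\alpha_hv_h$.

Convexity gives $R_+^2\le R^2-v$. Concavity of the minimum gives $\sum_{h\ge1}\alpha_h\mu_h\le\min\{s,1.6\Gamma ve^{2s}\}$. In Appendix A.1, head $h$ multiplies $U+\chi B$ by $1+\mu_h$, and the skip branch leaves it unchanged. The telescoping argument therefore proves (5) again. Recursion (4) also survives averaging. All upper bounds in Section 3 follow.

**ReLU activations.** After the first layer, all tokens lie in the nonnegative orthant. Any two convex combinations of them are then within distance $\sqrt2R$. In the proof of Lemma A.1, the factors $e^{2s}$ and $e^s$ improve to $e^s$ and $e^{s/\sqrt2}$. Part (i) thus holds with $\mu=\min\{s,C\Gamma ve^s\}$, and the argument for part (ii) gives $\mu\le C'(e^{\Gamma R^2}-e^{\Gamma R_+^2})$. The first layer costs at most a factor $1+\Gamma$. Hence $K\le\exp(O(e^\Gamma))$ at every depth.

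For the lower bounds, encode a scalar token $x\in[-1,1]$ as $\frac12(1+x,1-x)$. Replace the scalar weights $M$ and $W$ by
$$\frac12\begin{pmatrix}1+M&1-M\\1-M&1+M\end{pmatrix}\qquad\text{and}\qquad W\begin{pmatrix}1&-1\\-1&1\end{pmatrix},$$
which have norms $1$ and $2|W|$. All coordinates stay nonnegative, so ReLU acts as the identity. A ReLU network with parameter $2\Gamma$ therefore simulates each scalar network of Appendices B and C exactly.

Distances shrink by a factor $\sqrt2$. The loss, applied to decoded values clipped to $[-1,1]$, remains 1-Lipschitz. The lower bounds thus hold with $\Gamma/2$ in place of $\Gamma$, up to constants. This places the threshold for ReLU networks at $\Gamma=\log\log n+O(1)$. ∎
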